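# A Short Proof of the Regret and Violation Bounds for Causally Fair Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A disparity between two groups can be split into counterfactual direct, indirect and spurious effects. Chen, Tian and Quinn (2026) proposed two bandit algorithms that constrain all three, one for finitely many contexts and one for logistic rewards, and bounded their regret and cumulative constraint violation. Their theorems assume that a fair policy exists, that the context statistics are known, and that a coverage condition holds. The logistic theorem also assumes bounded features and a bounded parameter. We give a short proof of both theorems, under the same assumptions and with explicit constants. The deepest ingredient, the confidence set of the one-pass logistic estimator, is proved in full. A sum over the two possible rewards replaces the Gaussian mixtures of earlier proofs.

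## 1. Introduction

A protected attribute can be associated with an outcome directly, through mediators, or through confounders. The counterfactual direct, indirect and spurious effects measure these three mechanisms (Zhang & Bareinboim, 2018; Plečko & Bareinboim, 2024). Chen, Tian & Quinn (2026), henceforth CTQ, ask a bandit learner to collect reward while keeping each effect below a threshold. Their two main theorems bound regret and violation without Slater's condition.

Their proofs take about two hundred numbered equations, and the logistic case also rests on lemmas quoted from Zhang et al. (2025). Those lemmas address a real obstacle. The estimation error is governed by the loss of an iterate computed *after* the reward is seen, so the natural likelihood ratio is not a martingale. The usual remedy is to insert a Gaussian mixture forecaster and compare it with the iterate.

We show that no forecaster is needed. The conditional expectation of the likelihood ratio is a sum of two terms, and the growth of a determinant pays for its excess over one. The contributions are as follows.

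1. We prove the confidence set of Zhang et al. (2025), in the logistic case, by checking that one explicit potential is a supermartingale (Proposition 3).
2. We prove both theorems of CTQ, with two short arguments shared between the settings (Propositions 1 and 2). Beyond calculus and linear algebra, we use only the classical inequalities in Appendix D.

*Table 1. Ingredients of the two proofs.*

| Step | CTQ, with Zhang et al. (2025) | This paper |
|---|---|---|
| Feasible sets | Three cases in each setting | One triangle inequality |
| Exploration | A coupling and a binomial moment; matrix Chernoff with a burn-in | One trace recursion, no burn-in |
| Confidence set | Mirror descent inequality, Gaussian mix loss, comparison of mixture and iterate | Mirror descent inequality, two-term sum |
| Logistic regret | Partition of the rounds, three terms, a self-bounding inequality | One use of the mean value theorem |

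### 1.1. Related Works

For constrained bandits, optimistic feasible sets appear in Chen, Gangrade & Saligrama (2022) and Bernasconi et al. (2024). The latter also run mirror descent on moving sets, and our non-parametric regret proof is a compressed form of that argument as adapted by CTQ. Proposition 2 uses the method of Ahlswede & Winter (2002). Huh, Bae & Lee (2026) obtain minimax rates for a single counterfactual constraint, using different algorithms based on maximum likelihood. Their screening lemma is similar in spirit to Proposition 1.

For logistic bandits, the deterministic inequality (18) below is known (Faury et al., 2022; Zhang & Sugiyama, 2023; Zhang et al., 2025, Lemma 4), and we reprove it. The analyses differ in the probabilistic step that follows. Faury et al. introduce an auxiliary parameter fitted to both labels and apply a concentration inequality. Zhang & Sugiyama (2023), Lee & Oh (2025) and Zhang et al. (2025) use Gaussian mixtures, as do the recent extensions by Kim, Lee & Yun (2026) and Lee & Oh (2026). Our regret proof uses a second-order expansion, as in Abeille et al. (2021), and the determinant argument of Abbasi-Yadkori et al. (2011).

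The closest idea to our two-term sum comes from prediction with logarithmic loss. Refitting on each possible label and summing the resulting likelihoods gives the normalizer of sequentially normalized maximum likelihood (Roos & Rissanen, 2008). Mourtada & Gaïffas (2022) bound this sum for penalized logistic regression by stability and self-concordance. Clerico et al. (2025) use normalized maximum likelihood for confidence sets around the maximum likelihood estimator. To our knowledge, its use for the one-pass iterate, with the potential of Proposition 3, is new.

**Preliminaries.** The horizon is $T\ge2$, and $\mathcal F_t$ is the history through round $t$. We write $\|x\|_H^2=x^\top Hx$. Absolute values and inequalities of vectors and functions are pointwise. The logistic function $\sigma(z)=1/(1+e^{-z})$ satisfies $|\ddot\sigma|\le\dot\sigma\le1/4$, and hence

$$\dot\sigma(z')\le e^{|z'-z|}\,\dot\sigma(z).\tag{1}$$

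## 2. Problem Formulation

### 2.1. Online Causal Fairness Decomposition

In round $t$ a context $X_t=(a_t,m_t,w_t)\in\mathcal X$ arrives, consisting of a binary protected attribute, a mediator and a confounder. The learner draws a decision $d_t$ from a distribution $p_t$ in the simplex $\Pi$ over a finite set $\mathcal D$. Given the past, $X_t$ and $d_t$, the reward $y_t\in[0,1]$ has a law depending only on $(X_t,d_t)$, with unknown mean $\mu(X_t,d_t)$. The uniform distribution on $\mathcal D$ is $\pi_0$.

Let $a$ be a value of the attribute and $a'$ the other value. Define three distributions of $(m,w)$:

$$P^a_1=\mathbb P(m|a,w)\mathbb P(w|a),\quad P^a_2=\mathbb P(m|a',w)\mathbb P(w|a),\quad P^a_3=\mathbb P(m|a',w)\mathbb P(w|a').$$

A bounded function $\varphi$ on $\mathcal X\times\mathcal D$ then has four averages, each a vector indexed by $d$:

$$Q^a_0\varphi(d)=\mathbb E_{P^a_1}\,\varphi(a,m,w,d),\qquad Q^a_j\varphi(d)=\mathbb E_{P^a_j}\,\varphi(a',m,w,d)\quad(j=1,2,3).$$

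The direct, indirect and spurious effects constrained by CTQ are $Q^a_1\mu-Q^a_0\mu$, $Q^a_1\mu-Q^a_2\mu$ and $Q^a_2\mu-Q^a_3\mu$ (their Eqs. (38)–(40)). We take these expressions as the definition. Their magnitudes are $\Delta_1^a(\mu),\Delta_2^a(\mu),\Delta_3^a(\mu)$, where

$$\Delta^a_i(\varphi)=|Q^a_i\varphi-Q^a_{i-1}\varphi|.$$

### 2.2. Causally-Fair Constrained Learning

Given thresholds $c_1,c_2,c_3\ge0$, the violation of a policy $\pi\in\Pi$ is

$$v_a(\pi)=\max_{i}\big(\langle\pi,\Delta^a_i(\mu)\rangle-c_i\big)_+ .$$

This function is convex with values in $[0,1]$. The fair policies form the set $\Pi^f_a=\{\pi:v_a(\pi)=0\}$. Let $\pi^*_x$ be a fair policy of largest mean reward in context $x$, and put

$$R(T)=\sum_{t=1}^T\big[\langle\pi^*_{X_t},\mu(X_t,\cdot)\rangle-\mu(X_t,d_t)\big],\qquad V(T)=\sum_{t=1}^Tv_{a_t}(p_t).$$

The regret $R$ is that of CTQ. Their violation measures allow cancellation between rounds and satisfy $V_1(T)\le\mathbb EV(T)$ and $V_2(T)\le V(T)$, so it suffices to bound $V$.

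Both algorithms form an estimate $\hat\mu$ and a width $u\ge0$ on $\mathcal X\times\mathcal D$, and use a set

$$\widehat\Pi=\{\pi\in\Pi:\langle\pi,\Delta^a_i(\hat\mu)-\xi\rangle\le c_i,\ i=1,2,3\}\tag{2}$$

whose bonus $\xi\in\mathbb R^{\mathcal D}$ satisfies

$$\textstyle\sum_{j=0}^3Q^a_ju\ \le\ \xi\ \le\ 6\|u\|_\infty.\tag{3}$$

**Proposition 1.** *If $|\hat\mu-\mu|\le u$ and (3) holds, then $\Pi^f_a\subseteq\widehat\Pi$, and $v_a(\pi)\le8\|u\|_\infty$ for every $\pi\in\widehat\Pi$.*

In both settings $\|u\|_\infty$ is controlled by the least eigenvalue of a design matrix. The next statement turns this into a rate.

**Proposition 2.** *Let $x_1,\dots,x_s\in\mathbb R^k$ be adapted to $(\mathcal F_\tau)$, with $\|x_\tau\|_2\le1$ and $\mathbb E[x_\tau x_\tau^\top|\mathcal F_{\tau-1}]\succeq\nu I$ for a constant $\nu>0$. Let $G_s=\sum_{\tau\le s}x_\tau x_\tau^\top$ and $\zeta\in(0,1]$. With probability at least $1-\zeta$, for all $v\in[0,1]$ and $C\ge0$,*

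$$v^2\lambda_{\min}(G_s)\le C\quad\Longrightarrow\quad v^2\le\frac{2\,(C+\log(k/\zeta))}{\nu s}.\tag{4}$$

Both propositions are proved in Appendix A.

## 3. Non-parametric Contextual Bandits with Counterfactual Fairness Constraints

Here $\mathcal X$ is finite and $K=|\mathcal X||\mathcal D|$. The assumptions are numbered as in CTQ.

**Assumption 1.** Each set $\Pi^f_a$ is nonempty.

**Assumption 2.** For some $\gamma_1>0$, we have $\mathbb P(X_t=x\,|\,\mathcal F_{t-1})\ge\gamma_1$ for all $x$ and $t$.

**Assumption 3.** The learner knows $\mathbb P(m|a,w)$ and $\mathbb P(w|a)$.

### 3.1. Online Learning Algorithm

Let $N_t(x,d)$ count the plays of $(x,d)$ through round $t$. Let $\hat\mu_t(x,d)$ be their average reward, or any number in $[0,1]$ if there are none. Put

$$u_t=\sqrt{\frac{\log(2/\delta)}{2\max\{1,N_t\}}},\qquad \xi_t(d)=\sum_{j=1}^3\mathbb E_{P_j^{a_t}}\big[u_t(a_t,m,w,d)+u_t(a_t',m,w,d)\big].$$

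This bonus satisfies (3). Let $\widehat\Pi_t$ be the set (2) built from $a_t,\hat\mu_t,\xi_t$. The optimistic reward is $\tilde y_t(d)=\min\{1,(\hat\mu_t+u_t)(X_t,d)\}$, with $\tilde y_t(d)=1$ if $N_t(X_t,d)=0$.

> **Algorithm 1 (CTQ).** In round $t$:
>
> 1. If $X_t$ has not occurred before, set $\pi_t=\pi_0$.
> 2. Otherwise let $s$ be its latest earlier occurrence, and let $\rho_s\in\Pi$ be proportional to $\pi_se^{\beta\tilde y_s}$. Choose $\pi_t\in\arg\min_{\pi\in\widehat\Pi_s}\mathrm{KL}(\pi\|\rho_s)$.
> 3. Draw $d_t$ from $p_t=(1-\epsilon_t)\pi_t+\epsilon_t\pi_0$.

CTQ project the unnormalized weights, which gives the same minimizer. They do not specify what happens if $\widehat\Pi_t$ is empty. In that case we multiply $\xi_t$ by the least factor that makes the set nonempty.

### 3.2. Regret and Constraint Violations Bounds

**Theorem 1.** *Let $\delta,\omega\in(0,1)$, $\epsilon_t=t^{-\omega}$ and $\beta=\sqrt{|\mathcal X|\log(2|\mathcal D|)/T}$. Suppose Assumptions 1–3 hold. With probability at least $1-3TK\delta$, Algorithm 1 satisfies*

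$$R(T)\le5\sqrt{KT\log(2/\delta)}+\frac{T^{1-\omega}}{1-\omega}.\tag{5}$$

*Moreover, with $\bar\delta=\min\{\delta,1/(KT^2)\}$,*

$$\mathbb EV(T)\le19\sqrt{\frac{|\mathcal D|\log(2/\bar\delta)}{\gamma_1}}\;T^{\frac{1+\omega}2}+\frac{T^{1-\omega}}{1-\omega}.\tag{6}$$

The proof is in Appendix B.

**Remark 1.** These bounds imply Theorem 1 of CTQ. Their violation bound has the factor $|\mathcal D|\sqrt{|\mathcal X|}$ where (6) has $\sqrt{|\mathcal D|}$. The rule for empty sets plays no role in (5). It also plays none in (6) when $\delta\le1/(KT^2)$, which includes the value CTQ take in their violation proof.

## 4. Logistic Bandits with Counterfactual Fairness Constraints

Now $y_t\in\{0,1\}$ and $\mu(x,d)=\sigma(f(x,d)^\top\theta_*)$. The feature map $f$ is known, and $\theta_*$ lies in the known ball $\Theta=\{\theta\in\mathbb R^n:\|\theta\|_2\le S\}$. Write $f_t=f(X_t,d_t)$ and $\kappa=\sup_{x,d,\,\theta\in\Theta}1/\dot\sigma(f(x,d)^\top\theta)$.

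**Assumption 4.** Each context is drawn from a fixed law independently of the past, and $\mathbb E_{X,\,d\sim\pi_0}[f(X,d)f(X,d)^\top]\succeq\gamma_2I$ for some $\gamma_2>0$.

**Assumption 5.** $\|f(x,d)\|_2\le1$ for all $x$ and $d$.

### 4.1. Efficient Online Estimation

Let $\ell_y(z)=\log(1+e^z)-yz$, so that $e^{-\ell_y(z)}$ is the probability of reward $y$ at logit $z$. Start from $\hat\theta_1=0$ and $H_1=\lambda I$. With $z_t=f_t^\top\hat\theta_t$, the estimator is updated by

$$\begin{aligned}\hat\theta_{t+1}&=\arg\min_{\theta\in\Theta}\Big\{\ell'_{y_t}(z_t)(f_t^\top\theta-z_t)+\tfrac12\dot\sigma(z_t)(f_t^\top\theta-z_t)^2+\tfrac1{2\eta}\|\theta-\hat\theta_t\|_{H_t}^2\Big\},\\ H_{t+1}&=H_t+\dot\sigma(f_t^\top\hat\theta_{t+1})f_tf_t^\top.\end{aligned}\tag{7}$$

The AM–GM inequality for the eigenvalues of $H_t$ gives

$$\Lambda_t:=\log\frac{\det H_t}{\lambda^n}\le n\log\Big(1+\frac{t-1}{4n\lambda}\Big).\tag{8}$$

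**Proposition 3.** *Suppose Assumption 5 holds, $\eta=1+S$ and $\lambda\ge\eta\max\{2,S/2\}$. For any decision rule,*

$$\Phi_t=\exp\Big(\frac1{2\eta}\|\hat\theta_t-\theta_*\|_{H_t}^2-2\eta\Lambda_t\Big)$$

*satisfies $\mathbb E[\Phi_{t+1}|\mathcal F_{t-1}]\le\Phi_t$. Hence, for $\alpha\in(0,1]$, with probability at least $1-\alpha$,*

$$\|\hat\theta_t-\theta_*\|_{H_t}^2\le\lambda S^2+2\eta\log(1/\alpha)+4\eta^2\Lambda_t\qquad\text{for all }t.\tag{9}$$

The proof is in Appendix C.1. The condition on $\lambda$ does not involve the dimension.

CTQ use the sets $\mathcal C_t=\{\theta\in\Theta:\|\theta-\hat\theta_t\|_{H_t}\le r_t\}$, where $r_t$ (their $\gamma_t(\alpha)$) is given by

$$r_t^2=4\lambda S^2+2\eta\log(1/\alpha)+6n\eta^2\log(2+2t/\lambda).$$

By (8), this exceeds the right side of (9). Let $\widehat\Pi_t$ be the set (2) built from $a_t$ and

$$\hat\mu_t=\sigma(f^\top\hat\theta_t),\qquad u_t=\tfrac14r_t\|f\|_{H_t^{-1}},\qquad\textstyle\xi_t=\sum_{j=0}^3Q_j^{a_t}u_t.$$

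Again (3) holds.

> **Algorithm 2 (CTQ).** In round $t$:
>
> 1. If $t\le T_0$, set $p_t=\pi_0$.
> 2. Otherwise put $\tilde y_t(d)=\max_{\theta\in\mathcal C_t}\sigma(f(X_t,d)^\top\theta)$ and choose $p_t\in\arg\max_{\pi\in\widehat\Pi_t}\langle\pi,\tilde y_t\rangle$. If $\widehat\Pi_t$ is empty, $p_t$ is arbitrary.
> 3. Draw $d_t$ from $p_t$, observe $y_t$, and apply (7).

### 4.2. Regret and Constraint Violations Bounds

**Theorem 2.** *Let $\eta=1+S$, $\lambda=2\max\{7n\eta,3\eta S,1\}$, $1\le T_0\le T$ and $\alpha,\delta_1,\delta_2\in(0,1]$. Put $\Gamma=2n\log(1+T/(4n\lambda))$. Suppose Assumptions 1 and 3–5 hold. With probability at least $1-\alpha-\delta_1-\delta_2$, Algorithm 2 satisfies*

$$R(T)\le T_0+r_T\sqrt{\Gamma\,(T-T_0)}+\kappa r_T^2\Gamma+\sqrt{\tfrac12(T-T_0)\log(1/\delta_1)},\tag{10}$$

$$V(T)\le T_0+(T-T_0)\sqrt{\frac{8\kappa r_T^2+2\log(n/\delta_2)}{\gamma_2T_0}}.\tag{11}$$

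The proof is in Appendices C.2 and C.3.

**Remark 2.** CTQ also first obtain bounds in terms of the radius (their Eqs. (194), (203) and (258)), and (10)–(11) are at least as strong. They then substitute $r_T=\tilde O(S\sqrt n)$. The same substitution here gives their Theorem 2:

$$R(T)=\tilde O\big(nS\sqrt{T-T_0}+\kappa n^2S^2+T_0\big),\qquad V(T)=\tilde O\Big(S\sqrt{\frac{n\kappa}{\gamma_2}}\frac{T}{\sqrt{T_0}}+T_0\Big).$$

To be precise about this notation, for $S\ge1$ we have $r_T^2=O(nS^2L)$ with $L=S+S^2/n+\log(T/\alpha)$, and it is $L$ that is suppressed. It is $O(\log(T/\alpha))$ once $\log T\ge S+S^2/n$. If $\sup\|f\|_2=1$, then $S\le\log\kappa$, so $L$ is polylogarithmic in $\kappa T/\alpha$ for every horizon. For $S<1$, read $S$ as $1$ in the rates. The bounds (10)–(11) hold for all $S$.

## 5. Conclusion

The causal structure enters both theorems through a single fact: each effect is a difference of two averages of the mean reward. The rest is estimation, where summing over the two rewards gives a direct proof of the logistic confidence set. It would be interesting to see whether the same sum simplifies the analysis of multinomial and other generalized linear bandits.

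## A. Proof for Section 2

**Proof of Proposition 1.** By the triangle inequality and (3),

$$|\Delta_i^a(\hat\mu)-\Delta_i^a(\mu)|\le Q_i^au+Q_{i-1}^au\le\min\{\xi,\,2\|u\|_\infty\}.$$

Thus $\Delta_i^a(\mu)-8\|u\|_\infty\le\Delta_i^a(\hat\mu)-\xi\le\Delta_i^a(\mu)$. Averaging over $\pi$ gives both claims. ∎

**Proof of Proposition 2.** Since $e^{-z}\le1-z/2$ on $[0,1]$, we have $e^{-x_\tau x_\tau^\top}\preceq I-\frac12x_\tau x_\tau^\top$. By Lemma 3,

$$\mathbb E[\operatorname{tr}e^{-G_\tau}|\mathcal F_{\tau-1}]\le\operatorname{tr}\big(e^{-G_{\tau-1}}\,\mathbb E[e^{-x_\tau x_\tau^\top}|\mathcal F_{\tau-1}]\big)\le(1-\nu/2)\operatorname{tr}e^{-G_{\tau-1}}.$$

Starting from $G_0=0$, this gives $\mathbb Ee^{-\lambda_{\min}(G_s)}\le ke^{-\nu s/2}$. By Markov's inequality, with probability at least $1-\zeta$,

$$\nu s/2\le\lambda_{\min}(G_s)+\log(k/\zeta).$$

Multiplying by $v^2\le1$ gives (4). ∎

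## B. Proof for Section 3

Let $\mathcal E_\delta$ be the event that $|\hat\mu_t-\mu|\le u_t$ for all $t\le T$. If $\delta\le1/4$, the inequality is automatic at unplayed pairs, where $u_t\ge1$. Apply Lemma 1 to the first $k$ rewards of each pair, for each $k\le T$. A union bound gives

$$\mathbb P(\mathcal E_\delta)\ge1-TK\delta\qquad(\delta\le1/4).\tag{12}$$

### B.1. Regret Guarantee

**Proof of (5).** We may assume $\delta\le1/4$, since otherwise the claim is vacuous. Work on $\mathcal E_\delta$, and fix a context $x$. At each occurrence $s$ of $x$, Lemma 1 gives

$$\begin{aligned}\mathrm{KL}(\pi_x^*\|\rho_s)&=\mathrm{KL}(\pi_x^*\|\pi_s)-\beta\langle\pi_x^*,\tilde y_s\rangle+\log\langle\pi_s,e^{\beta\tilde y_s}\rangle\\&\le\mathrm{KL}(\pi_x^*\|\pi_s)-\beta\langle\pi_x^*-\pi_s,\tilde y_s\rangle+\beta^2/8.\end{aligned}$$

By Proposition 1, $\pi_x^*\in\widehat\Pi_s$. So at the next occurrence $t$, Lemma 4 gives $\mathrm{KL}(\pi_x^*\|\pi_t)\le\mathrm{KL}(\pi_x^*\|\rho_s)$. The first divergence is at most $\log|\mathcal D|$, so all are finite. Telescoping within each context and using $\log(2|\mathcal D|)\le|\mathcal D|$,

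$$\sum_t\langle\pi^*_{X_t}-\pi_t,\tilde y_t\rangle\le\frac{|\mathcal X|\log|\mathcal D|}\beta+\frac{\beta T}8\le\frac98\sqrt{KT}.\tag{13}$$

The vector $h_t=\min\{1,(\mu+2u_{t-1})(X_t,\cdot)\}$ is determined before $d_t$ is drawn. Since $u_t\le u_{t-1}$, we have $\mu(X_t,\cdot)\le\tilde y_t\le h_t$. Also $\langle\pi_t,h_t\rangle\le\langle p_t,h_t\rangle+\epsilon_t$. Hence (13) gives

$$R(T)\le\frac98\sqrt{KT}+\sum_t\epsilon_t+\sum_t\big[\langle p_t,h_t\rangle-h_t(d_t)\big]+2\sum_tu_{t-1}(X_t,d_t).$$

The first sum is at most $T^{1-\omega}/(1-\omega)$. By Lemma 1, the second is at most $\sqrt{\frac12T\log(1/\delta)}$ outside an event of probability $\delta$.

For the last term, group the rounds by pair and use $\sum_{k=0}^{N-1}\max\{1,k\}^{-1/2}\le2\sqrt N$. By Cauchy–Schwarz,

$$2\sum_tu_{t-1}(X_t,d_t)\le\sqrt{8\log(2/\delta)}\sum_{x,d}\sqrt{N_T(x,d)}\le\sqrt{8KT\log(2/\delta)}.$$

Since $\frac98+\frac1{\sqrt2}+\sqrt8<5$, this proves (5). The failure probability is at most $(TK+1)\delta$. ∎

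### B.2. Constraint Violations Guarantee

**Proof of (6).** Put $\bar L=\log(2/\bar\delta)$, and note that $\bar\delta\le1/8$. Let $\bar u_s$ and $\overline\Pi_s$ be the width and the set (2) formed with $\bar\delta$ in place of $\delta$. This multiplies the bonus by a constant that is at least one. On $\mathcal E_{\bar\delta}$, Proposition 1 shows that $\overline\Pi_s$ is nonempty, so $\widehat\Pi_s\subseteq\overline\Pi_s$.

Suppose the context of round $t$ last occurred in round $s$. Then $a_s=a_t$ and $\pi_t\in\widehat\Pi_s$. On $\mathcal E_{\bar\delta}$, Proposition 1 gives $v_{a_t}(\pi_t)\le8\|\bar u_s\|_\infty$, and so

$$v_{a_t}(\pi_t)^2\min_{x,d}N_s(x,d)\le32\bar L.$$

For each $s\le T$, apply Proposition 2 to the basis vectors of $\mathbb R^K$ indexed by $(X_\tau,d_\tau)$, $\tau\le s$. Here $G_s$ is the diagonal matrix of counts. Assumption 2 and the uniform exploration allow $\nu=\gamma_1s^{-\omega}/|\mathcal D|$, and we take $\zeta=K\bar\delta$. Together with (12), this shows that outside an event of probability $2TK\bar\delta\le2/T$, all such pairs $(s,t)$ satisfy

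$$v_{a_t}(\pi_t)^2\le\frac{66\,|\mathcal D|\bar L}{\gamma_1s^{1-\omega}}.\tag{14}$$

Each $s$ is paired with at most one $t$, and at most $\min\{|\mathcal X|,T\}$ rounds have a new context. By convexity, $v_{a_t}(p_t)\le v_{a_t}(\pi_t)+\epsilon_t$. Using $V(T)\le T$ on the exceptional event,

$$\mathbb EV(T)\le2+\min\{|\mathcal X|,T\}+\sum_t\epsilon_t+\sqrt{\frac{66|\mathcal D|\bar L}{\gamma_1}}\sum_{s=1}^Ts^{-\frac{1-\omega}2}.$$

The last sum is at most $2T^{(1+\omega)/2}$. Since $2\le|\mathcal X|\le1/\gamma_1$, each of the first two terms is at most $\sqrt{T/\gamma_1}$. Finally, $2+2\sqrt{66}<19$. ∎

## C. Proof for Section 4

### C.1. Confidence Set

**Proof of Proposition 3.** Condition on $\mathcal F_{t-1}$, $X_t$ and $d_t$. Abbreviate $f_t,H_t,\hat\theta_t$ to $f,H,\theta$, and let $q=\|f\|_{H^{-1}}^2\le1/\lambda$. For $y\in\{0,1\}$, let $\theta^y,H^y$ be the output of (7) when $y_t=y$. Write $z=f^\top\theta$, $z^y=f^\top\theta^y$ and $z_*=f^\top\theta_*$.

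First-order optimality in (7) says that, for all $\vartheta\in\Theta$,

$$(\theta^y-\theta)^\top H(\theta^y-\vartheta)\le\eta\,g^y\,(f^\top\vartheta-z^y),\qquad g^y:=\sigma(z)-y+\dot\sigma(z)(z^y-z).\tag{15}$$

*Part (i): the two possible updates are close.* Taking $\vartheta=\theta$ and dropping a nonpositive term gives $\|\theta^y-\theta\|_H^2\le\eta|\sigma(z)-y||z^y-z|$. By Cauchy–Schwarz, $(z^y-z)^2\le q\|\theta^y-\theta\|_H^2$. Therefore

$$|z^y-z|\le\eta q\,|\sigma(z)-y|,\qquad\text{and so}\qquad|z^1-z^0|\le\eta q\le\tfrac12.\tag{16}$$

*Part (ii): the error grows by at most a log-likelihood ratio.* Taking $\vartheta=\theta_*$ in (15) and expanding the inner product,

$$\|\theta^y-\theta_*\|_H^2-\|\theta-\theta_*\|_H^2\le2\eta\,g^y(z_*-z^y)-\|\theta^y-\theta\|_H^2\le2\eta\,\ell_y'(z^y)(z_*-z^y).\tag{17}$$

For the second inequality, Taylor's theorem gives $|g^y-\ell'_y(z^y)|\le(z^y-z)^2/8$, and $|z_*-z^y|\le2S$. Replacing $g^y$ by $\ell_y'(z^y)$ thus costs at most $\frac12\eta Sq\|\theta^y-\theta\|_H^2$, and $\frac12\eta Sq\le1$.

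Next, (1) and $e^{-s}\ge1-s$ give

$$\int_0^1(1-s)\,\dot\sigma\big(z^y+s(z_*-z^y)\big)\,ds\ge\dot\sigma(z^y)\int_0^1(1-s)^{1+2S}ds=\frac{\dot\sigma(z^y)}{2\eta}.$$

Since $\ell_y''=\dot\sigma$, Taylor's formula yields

$$\ell_y(z_*)-\ell_y(z^y)\ge\ell_y'(z^y)(z_*-z^y)+\frac{\dot\sigma(z^y)}{2\eta}(z_*-z^y)^2.$$

Combine this with (17) and $H^y=H+\dot\sigma(z^y)ff^\top$ to get

$$\|\theta^y-\theta_*\|_{H^y}^2-\|\theta-\theta_*\|_H^2\le2\eta\big(\ell_y(z_*)-\ell_y(z^y)\big).\tag{18}$$

*Part (iii): summing over the two rewards.* Reward $y$ has probability $e^{-\ell_y(z_*)}$, which cancels the term $\ell_y(z_*)$ when (18) is exponentiated. Also $\det H^y/\det H=1+q\dot\sigma(z^y)$. Put $b=\min_y\dot\sigma(z^y)$. By (18) and Bernoulli's inequality,

$$\mathbb E\Big[\frac{\Phi_{t+1}}{\Phi_t}\,\Big|\,\mathcal F_{t-1},X_t,d_t\Big]\le\sum_{y\in\{0,1\}}\frac{e^{-\ell_y(z^y)}}{(1+q\dot\sigma(z^y))^{2\eta}}\le\frac{1+\sigma(z^1)-\sigma(z^0)}{1+2\eta qb}.$$

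By (1) and (16), $\dot\sigma\le e^{1/2}b\le2b$ between $z^0$ and $z^1$. Hence $\sigma(z^1)-\sigma(z^0)\le2b\,\eta q$, and the last ratio is at most one.

Finally, $\Phi_1\le e^{\lambda S^2/(2\eta)}$, so Lemma 2 gives (9). ∎

### C.2. Regret Guarantee

For the rest of the proof of Theorem 2, work on the event (9). There $\theta_*\in\mathcal C_t$ for all $t$. Since $\sigma$ is $\frac14$-Lipschitz, Cauchy–Schwarz gives $|\hat\mu_t-\mu|\le u_t$, so Proposition 1 applies. The first $T_0$ rounds contribute at most $T_0$ to each of $R(T)$ and $V(T)$.

**Proof of (10).** For $t>T_0$ we have $\pi^*_{X_t}\in\widehat\Pi_t$ and $\mu(X_t,\cdot)\le\tilde y_t$. Thus $\langle\pi^*_{X_t},\mu(X_t,\cdot)\rangle\le\langle p_t,\tilde y_t\rangle$, and

$$R(T)\le T_0+\sum_{t>T_0}\big[\langle p_t,\tilde y_t\rangle-\tilde y_t(d_t)\big]+\sum_{t>T_0}\big[\tilde y_t(d_t)-\mu(X_t,d_t)\big].$$

By Lemma 1, the first sum is at most $\sqrt{\frac12(T-T_0)\log(1/\delta_1)}$ outside an event of probability $\delta_1$.

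For the second sum, put $q_t=\|f_t\|^2_{H_t^{-1}}$, $z_t^+=f_t^\top\hat\theta_{t+1}$ and $\psi_t=\dot\sigma(z_t^+)q_t$. The logits of $\tilde y_t(d_t)$ and $\mu(X_t,d_t)$ come from parameters in $\mathcal C_t$, so they lie within $r_T\sqrt{q_t}$ of $z_t$. So does $z_t^+$, by (16), because $\eta\le r_T$ and $q_t\le1$. The mean value theorem and $|\ddot\sigma|\le\frac14$ give

$$\tilde y_t(d_t)-\mu(X_t,d_t)\le2r_T\sqrt{q_t}\,\Big(\dot\sigma(z_t^+)+\tfrac12r_T\sqrt{q_t}\Big)\le r_T\sqrt{\psi_t}+\kappa r_T^2\psi_t,$$

where the last step uses $1/\kappa\le\dot\sigma(z_t^+)\le\frac14$.

Since $\psi_t\le1$, we have $\psi_t\le2\log(1+\psi_t)=2(\Lambda_{t+1}-\Lambda_t)$. By (8), $\sum_{t\le T}\psi_t\le\Gamma$. Cauchy–Schwarz now bounds the second sum by $r_T\sqrt{\Gamma(T-T_0)}+\kappa r_T^2\Gamma$. ∎

### C.3. Constraint Violations Guarantee

**Proof of (11).** Let $G=\sum_{t\le T_0}f_tf_t^\top$. For $t>T_0$, Proposition 1 gives $v_{a_t}(p_t)\le2r_T/\sqrt{\lambda_{\min}(H_t)}$. Since $H_t\succeq G/\kappa$,

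$$v_{a_t}(p_t)^2\,\lambda_{\min}(G)\le4\kappa r_T^2.$$

By Assumption 4, Proposition 2 applies to $f_1,\dots,f_{T_0}$ with $\nu=\gamma_2$ and $\zeta=\delta_2$. It bounds every such $v_{a_t}(p_t)$ by the square root in (11). Summing over $t>T_0$ proves (11).

The three exceptional events have total probability at most $\alpha+\delta_1+\delta_2$, which completes the proof of Theorem 2. ∎

## D. Technical Lemmas

**Lemma 1** (Hoeffding, 1963; Azuma, 1967). *If $Y\in[0,1]$, then $\log\mathbb Ee^{\beta Y}\le\beta\mathbb EY+\beta^2/8$ for all real $\beta$. If $Y_1,\dots,Y_k\in[0,1]$ are adapted to a filtration $(\mathcal G_j)$ and $\zeta\in(0,1]$, then each of $\pm\sum_j(Y_j-\mathbb E[Y_j|\mathcal G_{j-1}])$ exceeds $\sqrt{\frac k2\log(1/\zeta)}$ with probability at most $\zeta$.*

**Lemma 2** (Ville, 1939). *If $(\Phi_t)$ is a nonnegative supermartingale with deterministic $\Phi_1$, then $\mathbb P(\sup_t\Phi_t>\Phi_1/\alpha)\le\alpha$ for every $\alpha\in(0,1]$.*

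**Lemma 3** (Golden, 1965; Thompson, 1965). *For real symmetric matrices $A$ and $B$ of the same size, $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$.*

**Lemma 4** (Csiszár, 1975). *Let $\rho\in\Pi$, and let $\pi^+$ minimize $\mathrm{KL}(\cdot\|\rho)$ over a closed convex subset of $\Pi$. Then $\mathrm{KL}(\pi\|\pi^+)\le\mathrm{KL}(\pi\|\rho)$ for every $\pi$ in that subset.*
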